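\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,a4wide}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{lemm}[theo]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\one}{\mathbf 1}

\title{The detection limit for rate changes in spike trains\\ with strong negative serial correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Negative correlations between inter spike intervals (ISIs) make changes in the firing rate easier to detect. This effect is usually measured by the long-run variance $\rho^2$ of the ISIs. The measure fails where the effect is strongest, because $\rho^2$ is zero or nearly zero in spike trains that follow an internal rhythm.

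We determine the minimax detection limit, including its constant, uniformly over all $m$-dependent covariance structures. A small change $\delta$ of the mean ISI, flanked by $h$ of $n$ ISIs on either side, becomes detectable at level $\alpha$ when $hJ$ exceeds $\log(n/(\alpha h))$. Here $J$ is an information number that depends on $\delta$ and on the ISI spectrum. If the spectrum behaves like $\tau^2\lambda^{2r}$ at frequency zero, the critical window is
$$h\sim\frac{4}{2r+1}\Big(\frac{\tau}{\delta}\Big)^{2/(2r+1)}\log\frac{n}{\alpha h}.$$
One multiple filter test attains the limit without knowledge of the covariances or of the position, size and time scale of the change. It keeps its level in finite samples on a nonparametric class defined by a fourth moment condition. A second, elementary test keeps its level for all stationary $m$-dependent ISIs, attains the limit up to a constant factor, and yields simultaneous confidence intervals for the change points.
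\end{abstract}

\section{Introduction}
A change in the firing rate of a neuron is informative only if it can be told apart from the fluctuations of baseline firing. In many neurons a long inter spike interval (ISI) tends to be followed by a short one. This stabilizes the spike count and improves the detection of weak signals \citep{Ratnam2000,Chacron2001}. It is natural to ask how large the improvement can be, and how much of it is available to an observer who does not know the correlations.

\citet{Messer2017} incorporated serial correlations into the multiple filter test (MFT) of \citet{Messer2014}. Their test compares spike counts in adjacent windows and scales the difference with an estimate of
$$\rho^2=\Var(\xi_1)+2\sum_{k=1}^m\operatorname{Cov}(\xi_1,\xi_{1+k}),$$
where $\xi_i$ are the ISIs and $m$ is the range of dependence. They assume $\rho^2>0$ and report false positives when strong negative correlations bring $\rho^2$ close to zero. This case is of direct interest. It occurs in their model of spikes jittered around a background rhythm as soon as the rhythm is precise, and the noise shaping neuron of \citet{Chacron2004} has $\rho^2=0$ exactly.

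The available optimality theory also excludes this case. For independent Gaussian data with variance $\sigma^2$, a jump $\delta$ requires $h\sim4\sigma^2\delta^{-2}\log(n/h)$ observations on either side \citep{Jang2024}; see also \citet{Duembgen2001} and \citet{Verzelen2023}. Multi-scale methods for dependent data with positive long-run variance are given by \citet{Dette2020} and \citet{Cho2022}. The closest result is due to \citet{Enikeeva2020}. They show that $\rho^2$ takes the place of $\sigma^2$ in the sharp boundary for bump detection, for Gaussian noise with a known spectrum that is bounded away from zero, and they ask whether an unknown covariance affects the boundary. For $\rho^2=0$ there are results on the structure of the process \citep{Janson2015}, on linear estimation of a constant mean \citep{Adenstedt1974}, and on tests of whether $\rho^2$ vanishes \citep{Davis2011,Klatt2022}. We are not aware of a detection boundary for unknown covariances in or near this regime.

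Here we obtain such a boundary, uniformly in the covariances. The mechanism can be seen in a perfect rhythm with independent jitter of variance $\tau^2$. A spike train of constant rate can imitate a change $\delta$ if its phase diffuses, say with variance $\tau^2w^2$ per spike. Producing the apparent change then costs $h\delta^2/(4\tau^2w^2)$ in log-likelihood. In addition, the diffusion has to remain invisible within each of the two windows, which costs $hw/2$. The cheapest imitation therefore costs $\frac34h(\delta/\tau)^{2/3}$. Two thirds of this evidence come from the absence of slow fluctuations, so our optimal test examines the fluctuations of the smoothed ISIs together with their mean.

Section \ref{sect:limit} contains the model, the detection limit, the optimal test and explicit formulas. Section \ref{sect:sign} gives the distribution-free test and an algorithm for locating change points. The scope of the results is discussed in section \ref{sect:disc}, and the asymptotic statements are proved in the Appendix.

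\section{The Detection Limit under Serial Dependence}\label{sect:limit}
We observe positive ISIs $\xi_1,\dots,\xi_n$ and measure positions and window sizes in numbers of ISIs. An integer $m\ge1$ and a number $\kappa\ge3$ are fixed throughout.

\subsection{Spike trains and change points}
\begin{defi}\label{def:class}
The class $\mathscr P_m$ consists of all stationary $m$-dependent sequences of positive ISIs. The subclass $\mathscr P_{m,\kappa}$ consists of those of the form $\xi_i=\Phi(\epsilon_i,\dots,\epsilon_{i-m})$, with i.i.d.\ random elements $\epsilon_i$, that have positive finite variance and satisfy $\E D^4\le\kappa(\E D^2)^2$ for every linear combination $D$ of
$$D_j:=\E[\xi_j\mid\epsilon_i,\,i\le0]-\E[\xi_j\mid\epsilon_i,\,i\le-1],\qquad j=0,\dots,m.$$
\end{defi}
No lower bound on $\rho^2$ is imposed. The $D_j$ span a space of finite dimension, so every nonconstant sequence of this form with four moments satisfies the condition for some $\kappa$. This covers the moving average, jitter and burst models of \citet{Messer2017}. For moving averages, the kurtosis of the innovations is an admissible bound whatever the coefficients are.

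The \emph{spectrum} of a square-integrable sequence in $\mathscr P_m$ is
$$f(\lambda):=\sum_{|k|\le m}\operatorname{Cov}(\xi_0,\xi_k)e^{ik\lambda}.$$
Thus $\rho^2=f(0)$, and we write $\sigma^2=\Var(\xi_0)$. Let $\mathscr F$ be the set of nonzero, nonnegative, even trigonometric polynomials of degree at most $m$.

A spike train is \emph{piecewise} in one of the two classes, with change points $c_1<\dots<c_k$, if the ISIs in each \emph{section} $(c_{j-1}+m,c_j]$ are distributed as consecutive terms of a sequence from the class. Here $c_0=-m$ and $c_{k+1}=n$. Each section has its own law. Nothing is assumed about the $m$ transitional ISIs after a change point or about dependence between sections. The null hypothesis is $k=0$.

The alternative $\mathscr A(f,\delta,h)$ consists of all laws that are piecewise in $\mathscr P_{m,\kappa}$ and have a change point with the following property: both adjacent sections contain at least $h$ ISIs, both have spectrum $f$, and their mean ISIs differ by $\delta>0$.

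\subsection{The main result}
With $\psi(x):=x-1-\log x\ge0$ we define
\begin{equation}\label{eq:J}
J=J(f,\delta):=\inf_{g\in\mathscr F}\left\{\frac{\delta^2}{4g(0)}+\frac1{2\pi}\int_{-\pi}^{\pi}\psi\Big(\frac{f(\lambda)}{g(\lambda)}\Big)d\lambda\right\},\qquad L:=\log\frac n{\alpha h}.
\end{equation}
As in the theory of \citet{Bahadur1971}, $J$ is a Kullback--Leibler rate minimized over the null hypothesis, here computed as if the ISIs were Gaussian. The choice $g=f$ gives the classical value $\delta^2/(4\rho^2)$, which is therefore an upper bound for $J$.

\begin{theo}\label{theo:main}
The test in section \ref{sect:test} depends only on $n,\alpha,m,\kappa$ and has level $\alpha$ on $\mathscr P_{m,\kappa}$ for every $n$. Consider any sequence of parameters $(n,\alpha,f,\delta,h)$ with $\alpha\in(0,1)$, $f\in\mathscr F$, $2h+m\le n$, $\delta/\sigma\to0$ and $L\to\infty$.
\begin{itemize}
\item[(a)] If $\liminf hJ/L>1$, the power of this test tends to one uniformly on $\mathscr A(f,\delta,h)$.
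\item[(b)] If $\limsup hJ/L<1$, every test of level $\alpha$ on $\mathscr P_{m,\kappa}$ has power at most $\alpha+o(1)$ against some law in $\mathscr A(f,\delta,h)$.
\end{itemize}
\end{theo}

The spectrum may vary along the sequence, so $\rho^2$ can be positive, zero, or tend to zero at any speed. To describe $J$, define the time scale $b=b(f,\delta)>0$ by
\begin{equation}\label{eq:b}
\int_0^{1/b}f(\lambda)\,d\lambda=\delta^2 .
\end{equation}

\begin{theo}\label{theo:J}
Let $\delta/\sigma\to0$.
\begin{itemize}
\item[(a)] The product $bJ$ stays bounded away from zero and infinity, uniformly in $f\in\mathscr F$.
\item[(b)] If $f$ is fixed and $f(\lambda)\sim\tau^2\lambda^{2r}$ as $\lambda\to0$, where $\tau>0$ and $r\in\{0,\dots,m\}$, then
$$J\sim\frac{2r+1}{4}\Big(\frac\delta\tau\Big)^{2/(2r+1)}.$$
\item[(c)] Let $f(\lambda)=\rho^2+\tau^2|1-e^{i\lambda}|^2$, where $\rho\ge0$ and $\tau>0$ may vary with $\delta$. Put $z=\rho/\tau$ and let $w>z$ solve $w(w^2-z^2)=\delta^2/\tau^2$. Then
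$$J\sim\frac{(w-z)(3w-z)}{4w}.$$
\end{itemize}
\end{theo}
Part (b) applies to every fixed spectrum and gives the formula in the abstract. Part (c) applies to every spike train whose only serial correlation is a negative one at lag one.

\subsection{A multiple filter test that attains the limit}\label{sect:test}
\paragraph{Filters and windows.} Let $\ell\le n$ be a power of two. Let $(\omega_i)$ be the $(m+1)$-fold convolution of the uniform distribution on $\{0,\dots,\ell-1\}$, a discrete B-spline. The smoothed ISIs are $Y_k:=\sum_i\omega_i\xi_{k\ell+1+i}$. For $d\ge1$ we divide the train into blocks $(jB,(j+1)B]$ of length $B:=(d+m)\ell$ and set
$$V_j:=(Y_{j(d+m)},\dots,Y_{j(d+m)+d-1}).$$
This vector uses only ISIs of block $j$ and omits the last $m$ of them. Hence the $V_j$ within a section are i.i.d. If the ISIs have mean $\mu$ and spectrum $g$, then $V_j$ has mean $\mu\one$, where $\one=(1,\dots,1)$, and the positive definite covariance matrix
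\begin{equation}\label{eq:Sigma}
\Sigma_g=\left(\frac1{2\pi}\int_{-\pi}^{\pi}g(\lambda)\Big(\frac{\sin(\ell\lambda/2)}{\ell\sin(\lambda/2)}\Big)^{2m+2}e^{i(k-l)\ell\lambda}\,d\lambda\right)_{k,l}.
\end{equation}
A \emph{window} consists of $2K+2$ consecutive blocks in $(0,n]$. The first $K$ are its left blocks and the last $K$ are its right blocks. The two unused blocks in the middle ensure the following.
\begin{itemize}
\item[(W)] If both sections adjacent to a change point $c$ have at least $h\ge(K+2)B$ ISIs, then some window in $(c-h,c+h]$ contains $c$ and has its left blocks in the first section and its right blocks in the second.
\end{itemize}
Indeed, one lets the left blocks end at $B\lfloor c/B\rfloor$.

\paragraph{Statistic and threshold.} Let $N$ be a power of two. Cutting each axis at the standard normal quantiles of orders $1/N,\dots,(N-1)/N$ divides $\mathbb R^d$ into $N^d$ cells. For a probability measure $P$ put $H_N(P):=\sum_{\text{cells }S}P(S)\log(N^dP(S))$. Let $\hat P_{\rm le}^{\mu,g}$ and $\hat P_{\rm ri}^{\mu,g}$ be the empirical distributions of $\Sigma_g^{-1/2}(V_j-\mu\one)$ over the left and the right blocks of a window. We use
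$$\Lambda:=K\inf_{\mu\in\mathbb R,\,g\in\mathscr F}\big\{H_N(\hat P_{\rm le}^{\mu,g})+H_N(\hat P_{\rm ri}^{\mu,g})\big\},$$
a multinomial likelihood ratio statistic in the manner of \citet{Hoeffding1965}. It is large if no common mean and spectrum explain both halves of the window. Deviations from normality are accounted for by the constant
$$\eta=\eta(\ell,d,N):=\sup\log\big(N^d\,\mathbb P(\Sigma_g^{-1/2}(V_0-\mu\one)\in S)\big),$$
where the supremum runs over all cells $S$ and all sequences in $\mathscr P_{m,\kappa}$, with $\mu$ and $g$ their true parameters. Lemma \ref{lemm:clt} shows that $\eta\to0$ as $\ell\to\infty$. With $j_\ell:=1+\lfloor\log_2(n/\ell)\rfloor$, a window is rejected if
\begin{equation}\label{eq:Q}
\Lambda\ge Q:=\log\frac n{\alpha\ell}+2\log(4j_\ell dNK)+2N^d\log(K+1)+2K\eta .
\end{equation}
The test examines all windows for all $(\ell,d,N,K)$ and rejects the null hypothesis if any window is rejected. The weighting of scales is a Bonferroni correction similar to that of \citet{Jang2024}.

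\begin{prop}\label{prop:level}
For every spike train that is piecewise in $\mathscr P_{m,\kappa}$, the probability of rejecting some window that lies within a section is at most $\alpha$.
\end{prop}
\noindent\textbf{Proof:} For such a window, bound $\Lambda$ by inserting the true $\mu$ and $g$. The $K$ vectors on one side have at most $(K+1)^{N^d}$ possible vectors $P$ of cell frequencies. Each occurs with probability at most $\exp(-K\sum_SP(S)\log(P(S)/p_S))$, where $p_S$ are the true cell probabilities. Since $p_S\le e^\eta N^{-d}$, this is at most $\exp(-KH_N(P)+K\eta)$. The two sides are independent, so
$$\mathbb P(\Lambda\ge Q)\le(K+1)^{2N^d}e^{2K\eta-Q}=\frac{\alpha\ell}{16n(j_\ell dNK)^2}.$$
There are at most $n/\ell$ positions, the $j_\ell$ are distinct, and $\sum_{k\ge1}k^{-2}<2$. Summation gives the claim.\hfill$\Box$

\subsection{Examples}
\paragraph{Jitter around a rhythm.} Let $\xi_i=U_i+Z_i-Z_{i-1}$, with independent i.i.d.\ sequences of rhythm intervals $U_i$ and jitters $Z_i$, as in \citet{Messer2017}. Theorem \ref{theo:J}(c) applies with $\rho^2=\Var(U_i)$ and $\tau^2=\Var(Z_i)$. It interpolates between the critical windows
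$$h\sim\frac{4\rho^2}{\delta^2}L\quad\text{if }\rho^3\gg\tau\delta^2,\qquad\qquad h\sim\frac43\Big(\frac\tau\delta\Big)^{2/3}L\quad\text{if }\rho^3\ll\tau\delta^2 .$$
Thus the benefit of a more precise rhythm saturates at $\rho\approx(\tau\delta^2)^{1/3}$. For $\rho=0$, the smallest detectable change is $\tau(4L/(3h))^{3/2}$. If $h\gg L^3$, this is far below the standard deviation $\sqrt2\,\tau/h$ of the unweighted mean ISI in the window.

\paragraph{The cost of unknown correlations.} Suppose the noise is a moving average with known coefficients and bounded innovations of known law, and $f(\lambda)\sim\tau^2\lambda^{2r}$. By (\ref{eq:Sigma}), a smoothed ISI with $\ell\asymp h$ has variance $O(h^{-2r-1})$, the order found by \citet{Adenstedt1974}. By Hoeffding's inequality, a scan over differences of such values detects $\delta^2\asymp L/h^{2r+1}$. When the covariances are unknown, Theorems \ref{theo:main} and \ref{theo:J} require $\delta^2\asymp(L/h)^{2r+1}$. For $r\ge1$ the order of the detection boundary therefore changes.

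\section{A Distribution-Free Test and Change Point Estimation}\label{sect:sign}
If a constant factor in the window size is acceptable, the same filters give a simple procedure that is valid on all of $\mathscr P_m$. For each $\ell$ take $d=1$ and $K:=\lceil16\log(2n/(\alpha\ell))\rceil$. Pair the $j$-th left block of a window with its $j$-th right block, and reject the window if
$$\Big|\sum_{j=1}^K\operatorname{sign}(V_{{\rm ri},j}-V_{{\rm le},j})\Big|\ge K/2 .$$
For each rejected window $(u,v]$ we report the interval $(u-m,v]$. The algorithm runs through the reported intervals in order of increasing length and accepts those that are disjoint from all previously accepted ones. The preference for short windows is taken from \citet{Messer2014}. Signs are also used for change point intervals by \citet{Fryzlewicz2024}.

\begin{theo}\label{theo:sign}
There is a constant $C_m$ such that the following holds for every $n$, every $\alpha\in(0,1)$ and every spike train that is piecewise in $\mathscr P_m$.
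\begin{itemize}
\item[(a)] With probability at least $1-\alpha$, every reported interval contains a change point.
\item[(b)] Let the sections adjacent to a change point $c$ have at least $h$ ISIs each, spectra $f_{\rm le},f_{\rm ri}\in\mathscr F$, and means that differ by $\delta$. If
\begin{equation}\label{eq:signcond}
h\ge C_m\,b_*\log\frac n{\alpha h},\qquad b_*:=\max\{1,b(f_{\rm le},\delta),b(f_{\rm ri},\delta)\},
\end{equation}
then with probability at least $1-\alpha h/n$ a reported interval of length at most $2h+m$ contains $c$.
\item[(c)] Suppose that every $c_j$ satisfies the assumptions of (b) with some $h_j$ and has distance at least $4h_j+2m$ from $c_{j-1}$ and $c_{j+1}$. Then, with probability at least $1-2\alpha$, exactly $k$ intervals are accepted, and the $j$-th from the left contains $c_j$ and has length at most $2h_j+m$.
\end{itemize}
\end{theo}
By Theorems \ref{theo:main}(b) and \ref{theo:J}(a), condition (\ref{eq:signcond}) is optimal up to $C_m$ in the setting of Theorem \ref{theo:main}, for all spectra at once.\\

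\noindent\textbf{Proof:} (a) Within a section the differences are independent and symmetric. By Hoeffding's inequality the window is rejected with probability at most $2e^{-K/8}\le\alpha\ell^2/(2n^2)$. The sum over positions and over $\ell$ is at most $\alpha$. A window $(u,v]$ that does not lie in a section meets some $(c_j,c_j+m]$, and then $c_j\in(u-m,v]$.

(b) Let $\ell\ge b_*$. Lemma \ref{lemm:scale} gives $f(x/\ell)\le Cb_*\delta^2(1+x^2)^m$ for both spectra. The quotient of sines in (\ref{eq:Sigma}) is bounded in modulus by $\min(1,\pi/|\ell\lambda|)$, so $\Var(V_j)\le C'\delta^2b_*/\ell$. By Chebyshev's inequality we can choose $\ell\le C''b_*$ such that $|V_j-\E V_j|\ge\delta/2$ has probability at most $2^{-8}/e$. On each side, this happens for more than $K/8$ blocks with probability at most $2^K(2^{-8}/e)^{K/8}=e^{-K/8}$. Otherwise at least $3K/4$ differences in the window given by (W) have the same nonzero sign, and the window is rejected. The failure probability is at most $2e^{-K/8}\le\alpha h/n$. Finally, $L\ge\log2$ and $K\le16L+16\log(2h/\ell)+1$. Hence the requirement $(K+2)(m+1)\le h/\ell$ of (W) follows from (\ref{eq:signcond}) if $C_m$ is large.

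(c) Since $\sum_jh_j\le n$, the events in (a) and (b) hold jointly with probability at least $1-2\alpha$. The interval reported for $c_j$ is either accepted or meets an accepted interval that is no longer. That interval contains a change point, and by the spacing condition the only one it can contain is $c_j$. Accepted intervals are disjoint and each contains a change point, so there are no others.\hfill$\Box$

\section{Discussion}\label{sect:disc}
We have determined how many spikes are needed to detect a weak rate change when the serial correlations are unknown. The long-run variance gives the answer when the spectrum is essentially flat on frequencies of order $1/b$. In general the answer is given by $J$, and complete cancellation of slow fluctuations improves the order of the window from $\delta^{-2}$ to $\delta^{-2/(2r+1)}$. Neither test divides by an estimate of $\rho^2$. Both need only a fixed upper bound $m$ on the range of dependence, and the formulas in Theorem \ref{theo:J}(b,c) do not depend on this bound.

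The limit is a worst case over spike trains with the given spectrum near the change. Particular ISI distributions can be easier. The least favorable trains in our proof have a small coefficient of variation, and the covariances in their outer sections differ from those of $f$ by $O(\sigma^2/b)$. If all sections were known to share one covariance structure, long sections could be used to learn it, which is a different problem. When $n=2h+m$ and $\alpha\to0$ there are no outer sections, and the lower bound holds for a single change in stationary noise.

The test of section \ref{sect:test} serves to identify the exact limit. It is computationally demanding, and we have no numerical bound for $\eta$. The sign test is explicit, but its constants are conservative. We do not know the exact constant for $r\ge1$ when the level is required on all of $\mathscr P_m$; Theorem \ref{theo:sign} determines only the order. Finally, both tests use stationarity as the null hypothesis, so they can also respond to changes in the ISI distribution that leave the rate unchanged.

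\begin{appendix}
\section{Proofs}
We first rescale the low frequencies and evaluate $J$. We then prove the two parts of Theorem \ref{theo:main}. Sequence indices are suppressed. For each asymptotic claim it suffices to show that every subsequence has a further subsequence along which the claim holds, so we pass to subsequences freely. Constants $C$ do not depend on the sequence index.

\subsection{The low frequency limit}
Let $\mathscr G$ be the cone of nonzero, nonnegative, even polynomials on $\mathbb R$ of degree at most $2m$. For $g\in\mathscr F$ and $t\ge1$ put
$$v_g(t):=\int_0^{1/t}g(\lambda)\,d\lambda,\qquad g^{[t]}(x):=\frac{g(x/t)}{t\,v_g(t)}.$$

\begin{lemm}\label{lemm:scale}
We have $g^{[t]}(x)\le C(1+x^2)^m$, with $C$ depending only on $m$. If $t\to\infty$ and $g$ varies arbitrarily, a subsequence of $g^{[t]}$ converges locally uniformly to some $G\in\mathscr G$ with $\int_0^1G=1$.
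\end{lemm}
\noindent\textbf{Proof:} Write $g^{[t]}(x)=P(y(x))$ with $y(x)=2t\sin(x/(2t))$. Here $P$ is an even polynomial of degree at most $2m$ that is nonnegative on $[-2t,2t]$. On $[0,1]$ we have $0<y'\le1$, and $y(1)>1/2$. Thus $\int_0^{1/2}P\le\int_0^1g^{[t]}=1$, which bounds the coefficients of $P$. The claims follow from $|y(x)|\le|x|$ and $y(x)\to x$.\hfill$\Box$\\

The functions $f/\sigma^2$ form a compact subset of $\mathscr F$, so $\delta/\sigma\to0$ implies $b\to\infty$. From now on we may therefore assume
\begin{equation}\label{eq:F}
f^{[b]}(x)=\frac{f(x/b)}{b\delta^2}\longrightarrow F(x)=\gamma^2|p(ix)|^2 .
\end{equation}
Here $\gamma>0$, and $p$ is the unique real monic polynomial with all zeros in $\Rea s\le0$ that yields this factorization. Let $r$ be its degree. Define
$$I(F,G):=\frac1{4G(0)}+\frac1{2\pi}\int_{\mathbb R}\psi(F/G)\,dx,\qquad I(F):=\inf_{G\in\mathscr G}I(F,G).$$
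A real polynomial is \emph{stable} if all its zeros lie in $\Rea s<0$. We write $\|T\|^2:=(2\pi)^{-1}\int_{\mathbb R}|T(ix)|^2dx$.

\begin{lemm}\label{lemm:I}
We have $0<I(F)<\infty$, and $I(F)$ is the infimum of
$$I_q:=\frac1{4\gamma^2q(0)^2}+\|1-p/q\|^2$$
over all stable monic $q$ of degree $r$.
\end{lemm}
\noindent\textbf{Proof:} Let $I(F,G)<\infty$. Then $G(0)>0$, and $F/G$ is locally integrable and tends to one at infinity. Hence $G=\gamma^2|q(ix)|^2$ with $q$ real and monic of degree $r$ and with zeros in $\Rea s\le0$. Moreover, $T=p/q$ has no poles in $\Rea s\ge0$ and no zeros in $\Rea s>0$. Now
$$\psi(|T|^2)=|T-1|^2+2\Rea(T-1-\log T).$$
The function $T-1-\log T$ is analytic in the right half plane, is $O(|s|^{-2})$ at infinity, and has at most logarithmic singularities on the imaginary axis. Its integral along the axis vanishes by Cauchy's theorem. Thus $I(F,G)=I_q$. The same calculation applies to every stable monic $q$ of degree $r$, which shows $I(F)<\infty$. If $q$ has zeros on the axis, use the stable polynomials $q(s+\varepsilon)$. Since $|q(ix+\varepsilon)|\ge|q(ix)|$, their values converge to $I_q$ by dominated convergence.

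If $I(F,G)\to0$ along a sequence of $G$, then a subsequence converges to $F$ almost everywhere, and hence coefficientwise. This contradicts $1/G(0)\to0$.\hfill$\Box$

\begin{lemm}\label{lemm:JI}
Assume (\ref{eq:F}). Then $bJ\to I(F)$. Moreover, fix a stable monic $q(s)=\prod_{j\le r}(s+q_j)$ and put $\tilde a^0(z):=\prod_{j\le r}(1-(1-q_j/b)z)$. Along a subsequence there are real polynomials $a^0,a^1$ of degrees at most $r$ and $m-r$ such that $a:=a^0a^1$ satisfies $f(\lambda)=|a(e^{i\lambda})|^2$, and such that the quantities
$$\tilde a:=\tilde a^0a^1,\qquad\frac{a^0(z)}{\tilde a^0(z)}=1+\sum_{k\ge1}\chi_kz^k,\qquad\beta:=\frac\delta{2\tilde a(1)}$$
satisfy
\begin{equation}\label{eq:chi}
\sum_k|\chi_k|\le C,\qquad b\Big(\beta^2+\sum_k\chi_k^2\Big)\longrightarrow I_q .
\end{equation}
\end{lemm}
\noindent\textbf{Proof:} By the Fej\'er--Riesz theorem, $f=|a(e^{i\lambda})|^2$ with a real polynomial $a(z)=a_0\prod_{j\le m}(1-z_jz)$ and $|z_j|\le1$. Along a subsequence, each $b(1-z_j)$ either converges to some $p_j$ with $\Rea p_j\ge0$ or diverges in modulus. Let $a^0$ be the product of the factors $1-z_jz$ of the first kind, and let $a^1=a/a^0$. Both are eventually real. For fixed $x$ we have $b(1-z_je^{-ix/b})\to ix+p_j$ for the factors of $a^0$, and $a^1(e^{-ix/b})/a^1(1)\to1$. Comparison with (\ref{eq:F}) shows that $a^0$ has $r$ factors and that
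$$p(s)=\prod_{j\le r}(s+p_j),\qquad\frac{a^1(1)^2}{b^{2r+1}\delta^2}\to\gamma^2 .$$
Since $\tilde a^0(1)=q(0)b^{-r}$, we obtain $b\beta^2\to1/(4\gamma^2q(0)^2)$. With $\tilde z_j=1-q_j/b$,
$$\frac{a^0(z)}{\tilde a^0(z)}=\prod_{j\le r}\Big(1+\frac{(\tilde z_j-z_j)z}{1-\tilde z_jz}\Big),\qquad|\tilde z_j-z_j|\le\frac Cb,\qquad|\tilde z_j|\le1-\frac1{Cb}.$$
This gives $\sum|\chi_k|\le C$. It also shows that $(a^0/\tilde a^0)(e^{-ix/b})-1$ is bounded by $C/(1+|x|)$ on $|x|\le\pi b$. This function converges to $(p/q)(ix)-1$. Parseval's identity and dominated convergence yield (\ref{eq:chi}).

Take $g=|\tilde a(e^{i\lambda})|^2$ in (\ref{eq:J}). By Jensen's formula $\int\log(f/g)=0$, so the expression in braces equals $\beta^2+\sum\chi_k^2$. Hence $\limsup bJ\le I(F)$.

Conversely, let $g$ attain the infimum in (\ref{eq:J}) up to $o(1/b)$. Write $g(x/b)/(b\delta^2)=s\,g^{[b]}(x)$. We may assume $g^{[b]}\to G$ and $s\to s_0\in[0,\infty]$. Substitute $\lambda=x/b$ and apply Fatou's lemma. If $s_0\in\{0,\infty\}$ we would get $bJ\to\infty$, which is impossible. Thus $\liminf bJ\ge I(F,s_0G)\ge I(F)$.\hfill$\Box$

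\subsection{Proof of Theorem \ref{theo:J}}
Part (a) follows from Lemmas \ref{lemm:I} and \ref{lemm:JI}. Part (b) leads to a classical problem of control theory, the minimization of the integrated squared error of a step response \citep[cf.][]{Graham1953}. Such integrals can be evaluated with Routh's algorithm \citep[Ch.~5]{Astrom1970}. We include the calculation.

\begin{lemm}\label{lemm:routh}
Let $r\ge1$ and $w>0$. The minimum of $\|1-s^r/q\|^2$ over stable monic $q$ of degree $r$ with $q(0)=w^r$ equals $rw/2$.
\end{lemm}
\noindent\textbf{Proof:} The polynomial $U(s)=s^rq(1/s)$ is stable, has $U(0)=1$, and has leading coefficient $w^r$. The substitution $x\mapsto1/x$ gives $\|1-s^r/q\|=\|(U-1)/(sU)\|$. Write $U=U_0+U_1$, where $U_0$ collects the powers with the parity of $r$. Routh's criterion states that $U$ is stable if and only if
$$U_{k-1}=t_ksU_k+U_{k+1}\quad(k=1,\dots,r),\qquad\deg U_k=r-k,\qquad U_{r+1}=0,$$
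with all $t_k>0$. Summing the recursion gives $U-U_r=s\sum_kt_kU_k$. Therefore $U_r=1$, $\prod_kt_k=w^r$ and $(U-1)/(sU)=\sum_kt_kU_k/U$.

Let $D=\operatorname{diag}(t_k)$, let $e$ be the first unit vector, and let $S$ be the skew-symmetric tridiagonal matrix with $S_{k,k+1}=1$. The recursion says that $y(s)=(U_k/U)_{1\le k\le r}$ solves $(sD+ee^\top+S)y=e$, and the determinant of this matrix is $U$. Thus $y=(s-A)^{-1}D^{-1}e$, where $A=-D^{-1}(ee^\top+S)$ has its eigenvalues in $\Rea s<0$. By Plancherel's theorem, the Gram matrix $M=(2\pi)^{-1}\int y(ix)y(ix)^*dx$ is the unique solution of $AM+MA^\top=-D^{-1}ee^\top D^{-1}$. Substitution shows $M=D^{-1}/2$. Hence
$$\|1-s^r/q\|^2=\frac12\sum_kt_k\ge\frac r2\Big(\prod_kt_k\Big)^{1/r}=\frac{rw}2,$$
with equality for $t_1=\dots=t_r=w$.\hfill$\Box$\\

In part (b) we have $p(s)=s^r$, $\gamma^2=2r+1$ and $\gamma^2b^{2r+1}\sim\tau^2/\delta^2$. For $r\ge1$,
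$$I(F)=\min_{w>0}\Big\{\frac1{4\gamma^2w^{2r}}+\frac{rw}2\Big\}=\frac{2r+1}4\,\gamma^{-2/(2r+1)} .$$
The last expression is also correct for $r=0$, where $q=1$. The claim follows from $J\sim I(F)/b$.

In part (c) we have $\rho^2/(b\delta^2)\to F_0$ and $\tau^2/(b^3\delta^2)\to F_1$, where $F=F_0+F_1x^2$. Suppose $F_1>0$. Then $\gamma^2=F_1$, $p(s)=s+z_0$ with $z_0=\lim bz$, and
$$I(F)=\min_{y>0}\Big\{\frac1{4\gamma^2y^2}+\frac{(y-z_0)^2}{2y}\Big\}.$$
The minimizer solves $y(y^2-z_0^2)=\gamma^{-2}$, so it equals $\lim bw$. The minimum is $(y-z_0)(3y-z_0)/(4y)$, as required. If $F_1=0$, then $F=1$ and $J\sim1/(4b)\sim\delta^2/(4\rho^2)$. In this case $\delta^2/(\tau^2z^3)=\tau\delta^2/\rho^3\to0$. Thus $w/z\to1$, and the asserted expression is asymptotic to $(w-z)/2\sim\delta^2/(4\rho^2)$.\hfill$\Box$

\subsection{Proof of Theorem \ref{theo:main}(a)}
The level was established in Proposition \ref{prop:level}. For the power we need a central limit theorem that remains uniform as $\rho^2\to0$.

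\begin{lemm}\label{lemm:clt}
Fix $d$, let $\ell\to\infty$, and let the sequence of ISIs vary arbitrarily in $\mathscr P_{m,\kappa}$, with mean $\mu$ and spectrum $g$. Then $\Sigma_g^{-1/2}(V_0-\mu\one)$ converges in distribution to a standard normal vector. In particular, $\eta(\ell,d,N)\to0$ for fixed $d$ and $N$.
\end{lemm}
\noindent\textbf{Proof:} Let $Z=\sum_ix_i(\xi_i-\mu)$ be any linear combination of the centered coordinates of $V_0$ with $\Var Z=1$. Then $Z=\sum_kM_k$ with $M_k=\sum_{j=0}^mx_{k+j}D_j^{(k)}$, where $D_j^{(k)}$ is $D_j$ shifted by $k$. The $M_k$ are martingale differences, and $M_k$ is a function of $\epsilon_{k-m},\dots,\epsilon_k$.

The generating function of $(\omega_i)$ is $\ell^{-m-1}(1-z^\ell)^{m+1}(1-z)^{-m-1}$. Hence the backward difference of order $m+1$ of $(x_i)$ vanishes unless $\ell$ divides $i-1$. It follows that $x_i$ is a polynomial of degree at most $m$ on each range $l\ell-m<i\le(l+1)\ell$. Consequently, on each run $l\ell-m<k\le(l+1)\ell-m$, the nonnegative numbers $\E M_k^2$ are the values of a polynomial in $k$ of degree at most $2m$. For large $\ell$, the largest of these values is at most $C/\ell$ times their sum. This follows from equivalence of norms for polynomials on $[0,1]$ and approximation of the integral by Riemann sums. As $\sum_k\E M_k^2=1$, we obtain
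$$\sum_k\E M_k^4\le\kappa\max_k\E M_k^2\le\frac{C\kappa}\ell,\qquad\Var\Big(\sum_kM_k^2\Big)\le(2m+1)\sum_k\E M_k^4\to0 .$$
Thus $\max_k|M_k|\to0$ in $L^2$ and $\sum_kM_k^2\to1$ in probability. Under these two conditions, $Z$ is asymptotically standard normal \citep{McLeish1974}. The Cram\'er--Wold device gives the first claim. The second follows because the boundaries of the cells are null sets.\hfill$\Box$\\

We may assume that $b/2^{\lfloor\log_2b\rfloor}$ converges. Then there is $\theta_0>0$ such that each $\theta=\theta_02^{-k}$ is the limit of $\ell/b$ for suitable powers of two $\ell$. If $\ell/b\to\theta$ and $g^{[b]}\to G$, then (\ref{eq:Sigma}), Lemma \ref{lemm:scale} and dominated convergence give
\begin{equation}\label{eq:Gamma}
\frac{\Sigma_g}{v_g(b)}\longrightarrow\Gamma_G:=\left(\frac1{2\pi}\int_{\mathbb R}G(x)\sinc(\theta x/2)^{2m+2}e^{i(k-l)\theta x}dx\right)_{0\le k,l<d},
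\end{equation}
where $\sinc x=\sin(x)/x$. For every $G\in\mathscr G$ this matrix is positive definite. Its entries vanish for $|k-l|>m$, as one sees by taking $g(\lambda)=G(2b\sin(\lambda/2))$.

Let $P_\pm$ be the normal laws with means $\pm\frac12\one$ and covariance $\Gamma_F$. For a positive definite matrix $A$, let $P_\pm^{\mu,A}$ be their images under $x\mapsto A^{-1/2}(x-\mu\one)$, and put
$$\Delta_N(\mu,A):=H_N(P_-^{\mu,A})+H_N(P_+^{\mu,A}).$$
This function is continuous. The partitions are nested and generate the Borel sets. As $N\to\infty$, $\Delta_N$ therefore increases to the sum of the two Kullback--Leibler divergences of $P_\pm$ from the normal law with mean $\mu\one$ and covariance $A$, which is
\begin{equation}\label{eq:Delta}
\Delta(\mu,A)=\operatorname{tr}(A^{-1}\Gamma_F)-d-\log\det(A^{-1}\Gamma_F)+(\tfrac14+\mu^2)\,\one^\top A^{-1}\one .
\end{equation}
We also use the following fact. If $A$ has bounded condition number, then
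\begin{equation}\label{eq:escape}
|\mu|+\big|\log\|A\|_{\rm op}\big|\to\infty\quad\Longrightarrow\quad\liminf\Delta_N(\mu,A)\ge\log(N/2).
\end{equation}
Indeed, along a subsequence some coordinate of $P_+^{\mu,A}$ has variance tending to $0$ or $\infty$, or has bounded variance and diverging mean. In each case it concentrates, along a further subsequence, on at most two of the $N$ quantile intervals. Passing to one coordinate can only decrease the divergence, which gives (\ref{eq:escape}).

The next lemma shows that filtering, blocking and discretizing lose an arbitrarily small part of the information, uniformly over the null parameters.

\begin{lemm}\label{lemm:block}
For every $y\in(0,I(F))$ there are $\theta=\theta_02^{-k}$, $d$ and $N$ such that $R:=(d+m)\theta$ satisfies $\log(N/2)>yR$ and
$$\Delta_N(\mu,\Gamma_G)>yR\qquad\text{for all }\mu\in\mathbb R,\ G\in\mathscr G .$$
\end{lemm}
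\noindent\textbf{Proof:} Put $E_{\theta,R}(G):=\Delta(0,\Gamma_G)/R$, in dimension $d=R/\theta-m$.

\emph{Monotonicity.} If $R$ is doubled, the dimension becomes $2d+m$. The first $d$ and the last $d$ coordinates are then independent copies of the original vector, under each of the normal laws involved. Hence $E_{\theta,2R}\ge E_{\theta,R}$. If instead $\theta$ is halved, the dimension is again $2d+m$. Since $\sinc(\theta x/2)=\cos(\theta x/4)\sinc(\theta x/4)$, the linear map
$$(x_k)_{0\le k<2d+m}\longmapsto\Big(2^{-m-1}\sum_{l=0}^{m+1}\binom{m+1}lx_{2k+l}\Big)_{0\le k<d}$$
carries the laws for $\theta/2$ to those for $\theta$. Divergences do not increase under mappings, so $E_{\theta/2,R}\ge E_{\theta,R}$.

\emph{Pointwise limit.} The matrix $\Gamma_G$ is Toeplitz, and its symbol is the trigonometric polynomial
$$G_\theta(\lambda)=\frac1\theta\sum_{l\in\mathbb Z}G\Big(\frac{\lambda+2\pi l}\theta\Big)\sinc\Big(\frac{\lambda+2\pi l}2\Big)^{2m+2},\qquad G_\theta(0)=\frac{G(0)}\theta .$$
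For $d\times d$ Toeplitz matrices $A_1,A_2$ whose symbols $s_1,s_2$ are strictly positive trigonometric polynomials, Szeg\H o's theorem and its version for products \citep{Gray2006} state that
$$\frac1d\operatorname{tr}(A_2^{-1}A_1)\to\frac1{2\pi}\int_{-\pi}^\pi\frac{s_1}{s_2},\qquad\frac1d\log\det A_j\to\frac1{2\pi}\int_{-\pi}^\pi\log s_j .$$
Also, $d^{-1}\one^\top A_2^{-1}\one\ge d/(\one^\top A_2\one)\to1/s_2(0)$. We apply this after adding independent white noise of variance $\varepsilon$ to all laws, which can only decrease the divergences. Letting $d\to\infty$ and then $\varepsilon\to0$, Fatou's lemma gives
$$\liminf_{R\to\infty}E_{\theta,R}(G)\ge\frac1{4G(0)}+\frac1{2\pi}\int_{-\pi/\theta}^{\pi/\theta}\psi\Big(\frac{F_\theta(\theta x)}{G_\theta(\theta x)}\Big)dx .$$
For fixed $x$ we have $\theta G_\theta(\theta x)\to G(x)$ as $\theta\to0$, because the terms with $l\ne0$ are $O(\theta^2/l^2)$. The same holds for $F$. By Fatou's lemma and monotonicity, $E_k:=E_{\theta_02^{-k},\theta_02^k}$ increases to a limit that is at least $I(F,G)\ge I(F)$.

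\emph{Uniformity.} Each $E_k$ is continuous on $\mathscr G$. By (\ref{eq:Delta}) and compactness of $\{G\in\mathscr G:\int_0^1G=1\}$, it tends to infinity when $\int_0^1G$ tends to $0$ or $\infty$. The sets $\{E_k\le y\}$ are therefore compact and decreasing, with empty intersection. One of them is empty, and this fixes $\theta$ and $d$. By (\ref{eq:Delta}), $\Delta(\mu,\Gamma_G)>yR$ for all $\mu$ and $G$. Once $\log(N/2)>yR$, the sets $\{(\mu,G):\Delta_N(\mu,\Gamma_G)\le yR\}$ are compact by (\ref{eq:escape}). They too decrease to the empty set, so one of them is empty.\hfill$\Box$\\

Now let $hJ\ge(1+\varepsilon)L$, and take any sequence of laws in $\mathscr A(f,\delta,h)$. Choose $y$ with $I(F)/(1+\varepsilon)<y<I(F)$, and take $\theta,d,N$ from Lemma \ref{lemm:block}. Let $\ell/b\to\theta$ and $K=\lfloor h/B\rfloor-2$, and consider the window given by (W). By Lemma \ref{lemm:JI}, $BJ\to RI(F)$. Hence $K\to\infty$ and $L\le(1+o(1))KRI(F)/(1+\varepsilon)$. In (\ref{eq:Q}) we have $\log(n/(\alpha\ell))=L+\log K+O(1)$, $j_\ell=O(K)$ and $\eta\to0$. Therefore
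\begin{equation}\label{eq:Qlim}
\limsup Q/K\le RI(F)/(1+\varepsilon)<yR .
\end{equation}

Let $\bar\mu$ be the average of the two mean ISIs. By Lemma \ref{lemm:clt}, (\ref{eq:Gamma}) and $v_f(b)=\delta^2$, the laws of $(V_j-\bar\mu\one)/\delta$ on the two sides converge weakly to $P_-$ and $P_+$, in one order or the other. Weak convergence to a nondegenerate normal law is uniform over convex Borel sets \citep{Rao1962}. The affine preimages of the cells are intersections of at most $2d$ half spaces, so they form a Vapnik--Chervonenkis class. On this class the empirical measures approach the true ones uniformly, at a rate that does not depend on the law. Since $H_N$ is uniformly continuous in the cell probabilities,
$$\Lambda/K=\inf_{\mu\in\mathbb R,\,g\in\mathscr F}\Delta_N(\mu,\Sigma_g/\delta^2)+o_P(1).$$
Take nearly minimizing $(\mu,g)$. Along a subsequence, (\ref{eq:Gamma}) gives $\Sigma_g/\delta^2=s(\Gamma_G+o(1))$ with $s=v_g(b)/\delta^2$. If $(\mu,\log s)$ converges, continuity and Lemma \ref{lemm:block} show that the lower limit of the infimum is at least $yR$. If it diverges, (\ref{eq:escape}) gives the same bound. With (\ref{eq:Qlim}) we conclude that $\mathbb P(\Lambda\ge Q)\to1$.\hfill$\Box$

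\subsection{Proof of Theorem \ref{theo:main}(b)}
We construct one stationary spike train and many alternatives, and then average over the position of the change, in the manner of \citet{Duembgen2001}. The stationary train arises by moving the zeros of the spectrum near frequency zero as in Lemma \ref{lemm:JI}. Bounded innovations keep all ISIs positive.

Choose $\varepsilon>0$ with $(1+\varepsilon)^2\limsup hJ/L<1-\varepsilon$. Choose $q$ with $I_q\le(1+\varepsilon)I(F)$ and use the notation of Lemma \ref{lemm:JI}. Note that $h/b=O(L)$. We identify a power series with its sequence of coefficients and write $*$ for convolution.

\paragraph{The stationary train.} For an integer $\nu\ge4$ let $\varphi$ be the density proportional to $(A^2-x^2)^\nu$ on $(-A,A)$, where $A^2=2\nu+3$. It has mean zero, variance one and kurtosis below $3$. Its score $\zeta=\varphi'/\varphi$ satisfies $\E\zeta=0$, $\E(\zeta')^2<\infty$ and
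$$\E\zeta^2=-\E\zeta'=\mathcal I:=\frac{\nu(2\nu+1)}{(\nu-1)(2\nu+3)} .$$
Fix $\nu$ with $\mathcal I\le1+\varepsilon$. Let $\tilde\varphi$ be the mixture of $\varphi$, with weight $1-b^{-2}$, and of the uniform density on $[-A',A']$, with weight $b^{-2}$. The constant $A'>A$ is specified below. In all cases the observations are
$$\xi_i=\mu+(\tilde a*\tilde X)_i,$$
with $|\tilde X_i|\le A'$ and with $\mu$ a sufficiently large multiple of $\sigma$. Under the null law $\mathbb P_*$ the $\tilde X_i$ are i.i.d.\ with density $\tilde\varphi$. For large $b$ their kurtosis is below $3$, so this sequence belongs to $\mathscr P_{m,\kappa}$.

\paragraph{The alternatives.} Let $W=(t,t+2h+2m]$. We use $t=-m+j(2h+2m)$ for $0\le j<M$, where
$$M=\Big\lfloor\frac{n+m}{2h+2m}\Big\rfloor\ge\frac n{4(m+1)h}.$$
These intervals are disjoint. Let $X_i$ be i.i.d.\ with density $\varphi$ for $i\in W$, and let $X_i=0$ otherwise. Let $e_i=-1$ on the first half of $W$, $e_i=1$ on the second half, and $e_i=0$ otherwise. Define
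$$\beta_i:=\beta\,\tilde a^0(1)\big((1/\tilde a^0)*e\big)_i,\qquad u_i:=\beta_i+\sum_{k\ge1}\chi_kX_{i-k}.$$
Under $\mathbb P_t$ we set $\tilde X_i=X_i+u_i$ for $i\in W$. The remaining $\tilde X_i$ are independent of these and i.i.d.\ with density $\tilde\varphi$. If $[i-m,i]\subset W$, then
$$\xi_i=\mu+(a*X)_i+\frac\delta2\,\frac{(a^1*e)_i}{a^1(1)} .$$
Thus the sections $(t+m,t+m+h]$ and $(t+2m+h,t+2m+2h]$ are moving averages with spectrum $f$ and means $\mu-\delta/2$ and $\mu+\delta/2$. The ISIs with $i\le t$ and those with $i>t+2h+3m$ follow the null law. Hence $\mathbb P_t$ defines a law in $\mathscr A(f,\delta,h)$.

The coefficients of $\tilde a^0(1)/\tilde a^0$ sum to one. Since $|\tilde z_j|\le1-1/(Cb)$ and $\tilde a^0(1)=q(0)b^{-r}$, the sum of their absolute values from index $l$ on is at most $Ce^{-l/(Cb)}$. Therefore $|\beta_i-e_i\beta|\le C|\beta|e^{-l/(Cb)}$, where $l$ is the time since the last jump of $e$. As $\beta^2=O(1/b)$, we get
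$$|\beta_i|\le Cb^{-1/2},\qquad\sum_{i\in W}\beta_i^2=|W|\beta^2+O(1).$$
By (\ref{eq:chi}) the $u_i$ are uniformly bounded, and we fix $A'\ge A+\sup_i|u_i|$. Moreover, $\E u_i^4\le Cb^{-2}$.

Write $u=TX+(\beta_i)$ on $W$. The matrix $T$ has operator norm at most $\sum|\chi_k|\le C$ and squared Frobenius norm at most $|W|\sum\chi_k^2=O(L)$. The $X_i$ are independent, centered and bounded. Hence the quadratic form $|TX|^2$ and the linear form $\sum_i\beta_i(TX)_i$ both have variance $O(L)$. By (\ref{eq:chi}) and $bJ\to I(F)$,
\begin{equation}\label{eq:energy}
\frac12\sum_{i\in W}u_i^2\le(h+m)\Big(\beta^2+\sum_k\chi_k^2\Big)+o_P(L)\le(1+\varepsilon)hJ+o_P(L).
\end{equation}

\paragraph{The likelihood ratio.} The shift $u_i$ is a function of the preceding $\tilde X_j$ in $W$. On the level of the sequence $\tilde X$, the likelihood ratio $Z_t=d\mathbb P_t/d\mathbb P_*$ is therefore
$$Z_t=\prod_{i\in W}\frac{\varphi(X_i)}{\tilde\varphi(X_i+u_i)},\qquad X_i=\tilde X_i-u_i .$$
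For $|x|<A$, $|u|\le A'-A$ and large $b$ we claim that
\begin{equation}\label{eq:taylor}
\log\frac{\varphi(x)}{\tilde\varphi(x+u)}\le-u\zeta(x)-\frac{u^2}2\zeta'(x)+\frac2{b^2}+C\log b\,\frac{|u|^3}{(A-|x|)^3}.
\end{equation}
The $j$-th derivative of $\log\varphi$ is bounded by $C(A-|x|)^{-j}$ for $j=1,2,3$. If $|u|\le(A-|x|)/2$, the claim follows from $\tilde\varphi\ge(1-b^{-2})\varphi$ and Taylor's formula. Otherwise the left side is at most $C\log b$ because of the uniform component. The last term then dominates both this bound and the first two terms on the right.

We sum (\ref{eq:taylor}) over $W$ under $\mathbb P_t$, using that $X_i$ is independent of the past and that $\E(A-|X_i|)^{-3}<\infty$. The last two terms have total expectation $O(|W|b^{-3/2}\log b)=o(L)$. The sums $\sum u_i\zeta(X_i)$ and $\sum u_i^2(\zeta'(X_i)+\mathcal I)$ are martingales with variance $O(L)$. With (\ref{eq:energy}) we obtain
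$$\log Z_t\le\frac{\mathcal I}2\sum_{i\in W}u_i^2+o_P(L)\le(1+\varepsilon)^2hJ+o_P(L).$$
Hence $\mathbb P_t(\log Z_t>(1-\varepsilon)L)\to0$. This probability does not depend on $t$.

\paragraph{Averaging over positions.} Under $\mathbb P_*$ the variables $Z_t\,1\{\log Z_t\le(1-\varepsilon)L\}$ are independent, with mean at most one and variance at most $e^{(1-\varepsilon)L}$. Let $\bar Z$ be their average. For any test $\Psi$ with values in $[0,1]$ and $\E_*\Psi\le\alpha$, the Cauchy--Schwarz inequality gives
$$\frac1M\sum_t\E_t\Psi\le\E_*[\Psi\bar Z]+o(1)\le\alpha+\Big(\frac{\alpha e^{(1-\varepsilon)L}}M\Big)^{1/2}+o(1).$$
Since $\alpha/M\le4(m+1)e^{-L}$, the right side is $\alpha+o(1)$. At least one $\mathbb P_t$ has power no larger than the average, which proves the claim.\hfill$\Box$
\end{appendix}

\end{document}
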